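\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}

\title{Optimal Transport in Nearly Quadratic Time and\\ Nearly Linear Memory via Lazy Column Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
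The best known first-order methods need $\Ot(n^2/\varepsilon)$ time to compute an optimal transport plan between two $n$-point distributions to additive accuracy $\varepsilon$. The same bound is the best known for methods that use nearly linear memory. We improve on both with one randomized column generation scheme, which uses $\Ot(n)$ working memory and reads only $\Ot(n^2)$ cost entries in total. With accelerated coordinate descent as its inner solver, the scheme is a first-order method with runtime $\Ot(n^2+n/\varepsilon^2)$, which is nearly linear in the input size for all $\varepsilon\ge n^{-1/2}$. With Newton's method as its inner solver, it runs in $\Ot(n^2)$ time for every $\varepsilon$. This matches the fastest known algorithms up to logarithmic factors and reduces their memory from quadratic to nearly linear.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

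Optimal transport is a standard tool for comparing images, point clouds and other data represented by probability distributions \citep{peyre2019}. For probability vectors $\bm r,\bm c\in\mathbb R^n$ and a cost matrix $\bm W\in\mathbb R_+^{n\times n}$, it is the linear program
\begin{equation}
\OPT\coloneqq\min\big\{\langle\bm W,\bm P\rangle:\ \bm P\ge\bm 0,\ \bm P\bm 1=\bm r,\ \bm P^\top\bm 1=\bm c\big\}.
\label{eq:ot}
\end{equation}
A feasible plan is called $\varepsilon$-accurate if its cost is at most $\OPT+\varepsilon$. In large instances the entries of $\bm W$ are usually computed on demand, since an $n\times n$ array does not fit in memory. Both runtime and working memory therefore matter.

Among first-order methods, Sinkhorn iteration takes $\Ot(n^2/\varepsilon^2)$ time \citep{altschuler2017,dvurechensky2018}. \citet{blanchet2018}, \citet{quanrud2018} and \citet{jambulapati2019} lowered this to $\Ot(n^2/\varepsilon)$. \citet[Theorem~1]{li2023} attained the same bound with an entropy-regularized extragradient method that also performs well numerically, and \citet{burns2026} showed how to run that method in $O(n)$ memory. An earlier $O(n)$-memory method with this runtime is due to \citet{assadi2022}. These extragradient-type methods sweep through $\bm W$ about $1/\varepsilon$ times.

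The factor $1/\varepsilon$ can be removed by interior point methods with dynamic graph data structures \citep{brand2020,chen2022}. Those algorithms keep a variable for every entry of $\bm W$, so they need quadratic memory. Two questions thus remain. Can a first-order method beat $n^2/\varepsilon$? And can any method have nearly quadratic runtime and nearly linear memory at once?

\begin{table}[t]
\centering\small
\begin{tabular}{ccccc}
\toprule
reference & runtime & memory & algorithm & first-order?\\
\midrule
\citet{dvurechensky2018} & $n^2/\varepsilon^2$ & $n$ & Sinkhorn & yes\\
\citet{jambulapati2019} & $n^2/\varepsilon$ & $n^2$ & dual extrapolation & yes\\
\citet{li2023} & $n^2/\varepsilon$ & $n^2$ & extragradient & yes\\
\citet{assadi2022} & $n^2/\varepsilon$ & $n$ & mirror prox & yes\\
\citet{burns2026} & $n^2/\varepsilon$ & $n$ & mirror prox & yes\\
\midrule
\citet{brand2020} & $n^2$ & $n^2$ & interior point & no\\
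\citet{chen2022} & $n^{2+o(1)}$ & $n^{2+o(1)}$ & interior point & no\\
\midrule
\textbf{Theorem~\ref{thm:main}(a)} & $n^2+n/\varepsilon^2$ & $n$ & column generation & yes\\
\textbf{Theorem~\ref{thm:main}(b)} & $n^2$ & $n$ & column generation & no\\
\bottomrule
\end{tabular}
\caption{Runtime and working memory for $\|\bm W\|_\infty=1$, up to powers of $\log(n/\varepsilon)$.}
\label{tab:compare}
\end{table}

\paragraph{Main contributions.}
We answer both questions affirmatively. Our scheme optimizes over a working set of $\Ot(n)$ entries and rests on two ideas.
\begin{itemize}
\item[1)] An entry joins the working set with a barrier term whose scale depends on how firmly the existing entries tie its row to its column. Insertions are then almost free, while an entropy argument shows that many insertions force a real decrease in the objective.
\item[2)] The same ties limit how fast the slack of an entry \emph{outside} the working set can change. Rows and columns therefore need to be reread only $\Ot(n)$ times in total.
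\end{itemize}
Depending on how the sparse subproblems are solved, the runtime is
\[
\Ot\big(n^2+n/\varepsilon^2\big)\ \ \text{(first-order)}\qquad\text{or}\qquad\Ot\big(n^2\big)\ \ \text{(Newton)},
\]
with $\Ot(n)$ memory in both cases; see Theorem~\ref{thm:main} and Table~\ref{tab:compare}. The first bound improves on $\Ot(n^2/\varepsilon)$ by the factor $\min\{1/\varepsilon,n\varepsilon\}$. The second improves on it by the factor $1/\varepsilon$. The runtime $\Ot(n^2)$ by itself is due to \citet{brand2020}; what is new is attaining it with nearly linear memory.

\paragraph{Notation.}
We assume $n\ge2$, and $\Ot(\cdot)$ hides powers of $\log(n/\varepsilon)$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\bm e_v$ for a standard basis vector and $\mathcal H(\bm Q)\coloneqq-\sum_{v,j}Q_{v,j}\log Q_{v,j}$ for the entropy of a non-negative matrix. The matrix $\bm W$ is read-only and does not count towards memory. Reading an entry, performing an elementary operation on real numbers, and drawing a random number each take unit time. A real number occupies one word.

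\section{Algorithm and main results}
\label{sec:algorithm}

Throughout, we rescale so that $\|\bm W\|_\infty=1$. We also split each positive mass $r_i$ into $\lceil nr_i\rceil$ equal pieces, and likewise each positive $c_j$. This gives a set $\cV=\cV_{\mathsf r}\sqcup\cV_{\mathsf c}$ of $N\le4n$ row and column \emph{nodes} with masses $0<b_v\le1/n$. A \emph{pair} is an element $e=(u,v)$ of $\cV_{\mathsf r}\times\cV_{\mathsf c}$, and it inherits a cost $w_e\in[0,1]$ from $\bm W$. Splitting does not change $\OPT$. A plan for the split instance is converted back by adding up the pieces.

\subsection{A sparse penalized variant}

The working set is a multiset $\cA$ of \emph{arcs}, which are of two kinds.
\begin{itemize}
\item A copy $f$ of a pair $(u,v)$ has the cost $w_f$ of that pair and the incidence vector $\bm B_f=\bm e_u+\bm e_v$.
\item Each node $v$ has one \emph{dummy} arc $f$, with $w_f=1$ and $\bm B_f=\bm e_v$.
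\end{itemize}
Every arc also has a \emph{nominal flow} $a_f>0$ and a \emph{weight} $k_f\in\{\kappa,1\}$, where $\kappa$ is small. Dummy arcs have $a_f=1/n$ and $k_f=\kappa$. Let $\bm B$ be the matrix with columns $\bm B_f$, and let $\phi(\xi)\coloneqq\xi-1-\log\xi\ge0$. For parameters $\lambda,\mu>0$, the \emph{model} is
\begin{equation}
G(\bm x)\coloneqq\sum_{f\in\cA}w_fx_f+\frac1{2\lambda}\|\bm b-\bm B\bm x\|_2^2+\mu\sum_{f\in\cA}k_f\,\phi(x_f/a_f),\qquad\bm x>\bm0.
\label{eq:model}
\end{equation}
It is strictly convex with compact sublevel sets, so it has a unique minimizer $\bm x$. We call $\bm y\coloneqq(\bm b-\bm B\bm x)/\lambda$ its \emph{potential}. The \emph{slack} of an arc or a pair $f$ is $s_f(\bm y)\coloneqq w_f-\langle\bm B_f,\bm y\rangle$.

It suffices to make the model value small, by the following sparse version of the rounding step of \citet{altschuler2017}. The proof is in Appendix~\ref{app:round}.

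\begin{lemma}
\label{lem:round}
Let $\lambda=\varepsilon/(4n)$. From any $\bm x>\bm0$ one can compute, in $O(|\cA|)$ time, a feasible plan with $O(|\cA|)$ nonzero entries and cost at most $G(\bm x)+\varepsilon/2$. In particular, $\min G\ge\OPT-\varepsilon/2$.
\end{lemma}

\subsection{Lazy column generation}

The algorithm runs in \emph{epochs}, each with a fixed value of $\mu$. An epoch consists of \emph{rounds} $t=0,1,\ldots$. We write $G_t$ for the model at the start of round $t$, and $\bm x^t$, $\bm y^t$, $V_t$ for its exact minimizer, potential and minimum value.

\paragraph{Layers and averaging matrices.}
The arcs of weight one are kept in ordered lists, called \emph{layers} and numbered $\ell=0,\ldots,J$. Arcs in layer $\ell$ have nominal flow $\alpha_\ell$, where $\alpha_0<\cdots<\alpha_J$. Informally, such an arc resists changes in its slack that exceed $\mu/\alpha_\ell$.

For an arc $f=(u,v)$, let $\bm\Pi_f\coloneqq\bm I-\frac12(\bm e_u-\bm e_v)(\bm e_u-\bm e_v)^\top$, which averages coordinates $u$ and $v$. The \emph{averaging matrix} of a list $(f_1,\ldots,f_p)$ is
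\[
\bm Q\coloneqq\bm\Pi_{f_p}\cdots\bm\Pi_{f_1},
\]
and $\bm q_v$ denotes its $v$-th row. This matrix is doubly stochastic. We never form it, but we can apply it to a vector in $O(N+p)$ time.

\paragraph{Tolerant comparisons.}
All decisions are based on estimates. For $\gamma>0$, the notation $X\succ\gamma$ stands for any test such that
\begin{equation}
\text{the answer ``true'' implies }X>\gamma,\qquad\text{and the answer ``false'' implies }X\le2\gamma.
\label{eq:tolerant}
\end{equation}
Lemma~\ref{lem:tests} will implement all the tests below from approximate minimizers.

\paragraph{One round.}
After approximately minimizing $G_t$, round $t$ has four steps.
\begin{itemize}
\item[1)] \emph{Retiring arcs.} Let $\cR_t$ be the set of listed arcs with $\max\{x_f^t/a_f,\ a_f/x_f^t\}\succ2$. Delete them from their lists and lower their weights to $\kappa$; they remain in $\cA$. Let $\bm Q_\ell^t$, with rows $\bm q^t_{\ell,v}$, be the averaging matrix of layer $\ell$ after these deletions.

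\item[2)] \emph{Choosing nodes to scan.} For $t'<t$, let $\bm h^{t',t}$ equal $\bm y^t-\bm y^{t'}$ on $\cV_{\mathsf r}$ and $\bm y^{t'}-\bm y^t$ on $\cV_{\mathsf c}$. Define
\begin{equation}
\omega^{t',t}_{\ell,v}\coloneqq\frac{\alpha_\ell}{\mu}\sum_{j\in\cV}[\bm Q_\ell^{t'}]_{v,j}\,\big|h^{t',t}_v-h^{t',t}_j\big|.
\label{eq:omega}
\end{equation}
A \emph{window} is an interval $[t',t]=[i2^p,(i+1)2^p]$ with integers $i,p\ge0$. It \emph{flags} the node $v$ if, for some $\ell$,
\begin{equation}
\big\|\bm q^t_{\ell,v}-\bm q^{t'}_{\ell,v}\big\|_1\succ\theta\qquad\text{or}\qquad\omega^{t',t}_{\ell,v}\succ\theta.
\label{eq:flag}
\end{equation}
Set $\cU_0\coloneqq\cV$. For $t\ge1$, let $\cU_t$ consist of the nodes flagged by a window ending at $t$, together with the endpoints of the previous matching $\cM_{t-1}$.

\item[3)] \emph{Scanning.} The \emph{level} of a pair $e=(u,v)$ is
\begin{equation}
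\ell_t(e)\coloneqq\min\big\{\ell:\ \|\bm q^t_{\ell,u}-\bm q^t_{\ell,v}\|_1\succ1/2\big\}.
\label{eq:level}
\end{equation}
The pair is \emph{safe} if $\alpha_{\ell_t(e)}s_e(\bm y^t)/\mu\succ1/\Lambda$, and \emph{exposed} otherwise. Go through the pairs with an endpoint in $\cU_t$, and greedily build a maximal matching $\cM_t$ among the exposed ones.

\item[4)] \emph{Inserting arcs.} Unless the epoch ends here, add to $\cA$ a new copy of each $e\in\cM_t$, with weight one and nominal flow $\alpha_{\ell_t(e)}$. Append it to layer $\ell_t(e)$.
\end{itemize}
Algorithm~\ref{alg:main} gives the outer loop and the stopping rule.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Input}: read-only access to $\bm W$, marginals $\bm r,\bm c$, accuracy $\varepsilon$.\;
Let $\cA$ be the set of dummy arcs; $\widehat{\bm x}\leftarrow\bm b+\lambda\bm1$; $\mu\leftarrow1/n$.\;
\While{$\mu\Gamma\ge\varepsilon/4$}{
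Set all weights to $\kappa$, empty all layers, and set $I_0\leftarrow0$.\;
\For{$t=0,1,2,\ldots$}{
Starting from $\widehat{\bm x}$, compute a new $\widehat{\bm x}$ with $G_t(\widehat{\bm x})\le V_t+\zeta$.\label{line:solve}\;
Run steps 1)--3) to obtain $\cR_t$, $\cU_t$ and $\cM_t$.\;
\lIf{$I_t\ge I_{\max}$ or $|\cM_t|\le\varepsilon n/128$}{\textbf{break}}
Run step 4); set $\widehat x_f\leftarrow\alpha_0$ for each new arc $f$; $I_{t+1}\leftarrow I_t+|\cM_t|$.\;
}
$\mu\leftarrow(1-\eta)\mu$.\;
}
\textbf{Output} the plan $\widetilde{\bm P}$ obtained from $\widehat{\bm x}$ by Lemma~\ref{lem:round}.\;
\caption{Lazy column generation for optimal transport.}
\label{alg:main}
\end{algorithm}

\paragraph{Choice of algorithmic parameters.}
Let $L\coloneqq\lceil C_0\log(n/\varepsilon)\rceil$ for a large universal constant $C_0$, and set
\begin{equation}
\begin{gathered}
\Lambda=1200L,\qquad K=2^{18}\Lambda,\qquad J=KL,\qquad\alpha_\ell=\frac8n\,2^{(\ell-J)/K},\qquad\theta=\frac1{64L\Lambda},\qquad\lambda=\frac{\varepsilon}{4n},\\
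I_{\max}=32(J+1)NL,\qquad\Gamma=20LI_{\max},\qquad\eta=\frac1{8000L^2},\qquad\kappa=\frac\eta L,\qquad\zeta=e^{-3L}.
\end{gathered}
\label{eq:param}
\end{equation}
The essential relations are $K\gg\Lambda\gg L$. The first ensures that many layers of comparable scale hold a new arc in place. The second ensures that the gain from one retirement pays for the $O(L)$ insertions it makes possible. Both $I_{\max}$ and $\Gamma$ are $\Ot(n)$.

\subsection{Theoretical guarantees}

\begin{theorem}
\label{thm:main}
Let $0<\varepsilon<\|\bm W\|_\infty=1$. With probability at least $1-(\varepsilon/n)^{10}$, Algorithm~\ref{alg:main} with the parameters \eqref{eq:param} returns a matrix $\widetilde{\bm P}\ge\bm0$ with $\Ot(n)$ nonzero entries such that
\[
\widetilde{\bm P}\bm1=\bm r,\qquad\widetilde{\bm P}^\top\bm1=\bm c,\qquad\langle\bm W,\widetilde{\bm P}\rangle\le\OPT+\varepsilon.
\]
It makes $\Ot(n^2)$ reads of $\bm W$ and uses $\Ot(n)$ words of memory. Its runtime is
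\begin{itemize}
\item[(a)] $\Ot\big(n^2+\frac n\varepsilon\min\{\frac1\varepsilon,n\}\big)$ if line~\ref{line:solve} uses accelerated proximal coordinate descent;
\item[(b)] $\Ot(n^2)$ if line~\ref{line:solve} uses damped Newton steps with a nearly linear-time solver for diagonally dominant systems.
\end{itemize}
\end{theorem}

Variant (a) solves no linear systems, and its bound never exceeds $\Ot(n^2/\varepsilon)$. Variant (b) depends only logarithmically on $\varepsilon$, so it also gives exact solutions.

\begin{corollary}
The $n\times n$ assignment problem with costs in $\{0,\ldots,n^{O(1)}\}$ can be solved exactly, with high probability, in $\Ot(n^2)$ time and $\Ot(n)$ memory. This includes maximum bipartite matching with read-only access to the adjacency matrix.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) with uniform marginals and with accuracy $1/(2n)$ before rescaling. The doubly stochastic matrix $n\widetilde{\bm P}$ costs at most $1/2$ more than an optimal permutation. By Birkhoff's theorem and integrality, its support contains an optimal permutation. The Hungarian method finds one with $n$ runs of Dijkstra's algorithm on these $\Ot(n)$ edges.
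\end{proof}

\begin{remark}
The improvement is asymptotic. The logarithmic factors and constants in \eqref{eq:param} are large, and we report no experiments. The method of \citet{li2023} is moreover deterministic and has parallel depth $\Ot(1/\varepsilon)$; we claim neither property.
\end{remark}

\section{Related works}
\label{sec:related}

\paragraph{Column generation and cutting planes.}
Solving transport problems on a sparse set of candidate entries is common in practice \citep{gottschlich2014,schmitzer2016}. The recent linear-memory simplex solver of \citet{keck2026} works this way, with no bound on its number of sweeps. In the dual, column generation is a cutting plane method, and barrier-based rules for adding and dropping cuts go back to \citet{vaidya1996} and \citet{atkinson1995}. \citet{blikstad2022} used cutting planes to solve bipartite matching after discovering only $\Ot(n)$ edges, in communication and query models where a violated constraint is cheap to find. In our setting one such search can cost $n^2$ reads, and the difficulty is to amortize it.

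\paragraph{Averaging matrices and lazy updates.}
Averaging along matchings comes from the cut-matching game of \citet{khandekar2009}. We borrow the entropy potential with which \citet{khandekar2007} analyzed that game. The inequality for products of projections behind Lemma~\ref{lem:osc} is a form of the quantum union bound of \citet{gao2015}. Detecting changes over dyadic windows is a standard device in robust interior point methods \citep{lee2021}, and our $\ell_1$ estimates use the Cauchy sketch of \citet{indyk2006}. Our contribution is the insertion rule based on \eqref{eq:level}, together with the analysis showing that it controls both the working set and the number of scans.

\paragraph{Prior algorithms for the optimal transport problem.}
Besides the methods in Table~\ref{tab:compare}, \citet{luo2023} obtained $\Ot(n^2/\varepsilon)$ by stochastic mirror descent, and \citet{lahn2019} obtained $O(n^2/\varepsilon+n/\varepsilon^2)$ combinatorially. \citet{haeupler2026} gave a combinatorial minimum cost flow algorithm that takes almost linear time on dense graphs. For weighted bipartite matching, \citet{liu2020} achieve high accuracy in $\Ot(n)$ memory, using $\Ot(n)$ passes over a dense input and hence $\Ot(n^3)$ reads. Their algorithm and that of \citet{assadi2022} work in the streaming model, whereas ours chooses which rows and columns to read.

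\section{Analysis}
\label{sec:analysis}

\subsection{Preliminary facts and additional notation}

\paragraph{Sizes.}
Every epoch has $\varepsilon/(4\Gamma)\le\mu\le1/n$. Let $T$ be its last round. The stopping rule gives
\begin{equation}
I_T\le2I_{\max},\qquad T\le I_{\max},\qquad T=\Ot\big(\min\{n,1/\varepsilon\}\big).
\label{eq:rounds}
\end{equation}
We call a quantity \emph{moderate} if it is at most $(nL/\varepsilon)^{C}$ for a universal constant $C$ independent of $C_0$. We take $C_0$ so large that each of the finitely many moderate expressions below is less than $2^L$. In particular, there are at most $1+\eta^{-1}\log(4\Gamma/(n\varepsilon))\le L/\eta=1/\kappa$ epochs. Hence, at all times,
\begin{equation}
|\cA|\le N+2I_{\max}/\kappa\le m\coloneqq3I_{\max}/\kappa=\Ot(n).
\label{eq:size}
\end{equation}

\paragraph{Duality.}
For $k>0$ and $z>-k$, define
\begin{equation}
\psi_k(z)\coloneqq k\log(1+z/k)=\min_{\xi>0}\{z\xi+k\phi(\xi)\}.
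\label{eq:psi}
\end{equation}
The minimum is attained at $1/\xi=1+z/k$, and $\psi_\kappa(z)\le\psi_1(z)\le z$. Let $\cA_t$ and $k_f^t$ be the arcs and weights of $G_t$, and put
\[
z_f^t\coloneqq a_fs_f(\bm y^t)/\mu,\qquad\xi_f^t\coloneqq x_f^t/a_f.
\]
The condition $\nabla G_t(\bm x^t)=\bm0$ reads
\begin{equation}
1/\xi_f^t=1+z_f^t/k_f^t\qquad(f\in\cA_t).
\label{eq:kkt}
\end{equation}
We also have $\langle\bm b-\bm B\bm x^t,\bm y\rangle-\frac\lambda2\|\bm y\|_2^2\le\frac1{2\lambda}\|\bm b-\bm B\bm x^t\|_2^2$ for every $\bm y$, with equality at $\bm y^t$. Therefore
\begin{align}
V_t&\ge\langle\bm b,\bm y\rangle-\frac\lambda2\|\bm y\|_2^2+\mu\sum_{f\in\cA_t}\Big\{\frac{a_fs_f(\bm y)}\mu\,\xi_f^t+k_f^t\phi(\xi_f^t)\Big\}\qquad\text{for all }\bm y,\label{eq:tangent}\\
V_t&=\langle\bm b,\bm y^t\rangle-\frac\lambda2\|\bm y^t\|_2^2+\mu\sum_{f\in\cA_t}\psi_{k_f^t}(z_f^t).\label{eq:dual}
\end{align}

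\begin{lemma}
\label{lem:bounds}
In every round, for all nodes $v$, arcs $f\in\cA_t$ and pairs $e$,
\[
y_v^t\le2,\qquad x_f^t\le8/n,\qquad\psi_{k_f^t}(z_f^t)\le L,\qquad\alpha_K|s_e(\bm y^t)|\le\mu/\Lambda.
\]
Moreover $\bm Q_J^t=\bm I$, so the level \eqref{eq:level} is well defined.
\end{lemma}

\begin{proof}
For the dummy arc at $v$, \eqref{eq:kkt} gives $1-y_v^t>-n\mu\kappa\ge-1$, which is the first bound. If $x_f^t>a_f$, then $s_f(\bm y^t)<0$ by \eqref{eq:kkt}. Some endpoint $v$ of $f$ then has $y^t_v>0$, so $x_f^t\le(\bm B\bm x^t)_v<b_v\le1/n$. Since $a_f\le8/n$, the second bound follows.

Consequently $|y_v^t|\le32m/\varepsilon$, and all slacks are at most $65m/\varepsilon$ in absolute value. So $1+z_f^t/k_f^t$ and $\Lambda|s_e(\bm y^t)|/\mu$ are moderate. As $\alpha_K=(16/n)2^{-L}$, this gives the third and fourth bounds.

Finally, suppose that an arc $f$ survives step 1) in layer $J$. Then $x_f^t\ge\alpha_J/4=2/n$, so both endpoints have potential at most $-1/(n\lambda)\le-4$. Thus $s_f(\bm y^t)\ge8$, whereas \eqref{eq:kkt} gives $s_f(\bm y^t)\le\mu/x_f^t\le1/2$. This contradiction shows that layer $J$ is empty after step 1).
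\end{proof}

\paragraph{Averaging matrices.}
Let $\chi(z)\coloneqq\min\{z^2,|z|\}$. This function increases with $|z|$ and satisfies $\chi(cz)\le c^2\chi(z)$ for $c\ge1$. The next two lemmas concern the averaging matrix $\bm Q$ of an arbitrary list, and are proved in Appendix~\ref{app:averaging}.

\begin{lemma}
\label{lem:entropy}
Appending an arc $(u,v)$ increases $\mathcal H(\bm Q)$ by at least $\frac14\|\bm q_u-\bm q_v\|_1^2$. Appending or deleting one arc changes $\bm Q$ by at most $2$ in the norm $\|\cdot\|_1$. Deleting one arc decreases $\mathcal H(\bm Q)$ by at most $L$.
\end{lemma}

\begin{lemma}
\label{lem:osc}
For $\bm h\in\mathbb R^{\cV}$, let $\osc_v\coloneqq\sum_jQ_{v,j}|h_v-h_j|$. Then
\[
\sum_{v\in\cV}\chi(\osc_v)\le16\sum_{(u,v)\text{ in the list}}\chi(h_u-h_v).
\]
Moreover, any two nodes with $\|\bm q_u-\bm q_v\|_1\le3/2$ satisfy $|h_u-h_v|\le4(\osc_u+\osc_v)$.
\end{lemma}

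Let $\cL_t$ be the set of arcs that are listed after step 1) of round $t$. For $t'<t$, define their \emph{movement}
\[
E_{t',t}\coloneqq\sum_{f\in\cL_{t'}}\chi\big(z_f^t-z_f^{t'}\big).
\]
Every pair $e=(u,v)$ satisfies $s_e(\bm y^{t'})-s_e(\bm y^t)=h_u^{t',t}-h_v^{t',t}$. Applying Lemma~\ref{lem:osc} to $\bm Q_\ell^{t'}$ and $\alpha_\ell\bm h^{t',t}/\mu$ for each $\ell$ therefore gives
\begin{gather}
\sum_{\ell=0}^J\sum_{v\in\cV}\chi\big(\omega_{\ell,v}^{t',t}\big)\le16E_{t',t},\label{eq:osc-sum}\\
\frac{\alpha_\ell}\mu\big|s_e(\bm y^t)-s_e(\bm y^{t'})\big|\le4\big(\omega_{\ell,u}^{t',t}+\omega_{\ell,v}^{t',t}\big)\qquad\text{if }\big\|\bm q^{t'}_{\ell,u}-\bm q^{t'}_{\ell,v}\big\|_1\le\frac32.\label{eq:osc-pair}
\end{gather}

\paragraph{Subroutines.}
The last two lemmas are proved in Appendix~\ref{app:subroutines}.

\begin{lemma}
\label{lem:tests}
Suppose that line~\ref{line:solve} has met its accuracy in all rounds so far. With $\Ot(n)$ memory and $\Ot(n)$ preprocessing time per round, each test in steps 1)--3) takes $\Ot(1)$ time and violates \eqref{eq:tolerant} with probability at most $e^{-2L}$.
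\end{lemma}

\begin{lemma}
\label{lem:solve}
Suppose that line~\ref{line:solve} starts from a point of value $V_t+g_t\le2\Gamma$. With failure probability at most $e^{-2L}$ and with $\Ot(n)$ memory, it can be executed (a) by coordinate descent in $\Ot(n/\varepsilon)$ time, or (b) by Newton's method in $\Ot(n(1+g_t/\mu))$ time.
\end{lemma}

The total number of tests and solves is moderate. A union bound over the first failure shows that all of them succeed with probability at least $1-e^{-L}\ge1-(\varepsilon/n)^{10}$. We work on this event from now on.

\subsection{Proof of Theorem~\ref{thm:main}}

We show by induction that every epoch starts with
\begin{equation}
V_0\le\OPT+\mu\Gamma.
\label{eq:invariant}
\end{equation}
In the first epoch, the point $\bm b+\lambda\bm1$ has ratios $x_f/a_f\in[\varepsilon/4,5/4]$. Its value is at most $2+\frac32\lambda N+\mu\kappa NL\le4\le\mu\Gamma$, so \eqref{eq:invariant} holds.

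Fix an epoch that satisfies \eqref{eq:invariant}. Lemma~\ref{lem:round} and $\mu\Gamma\ge\varepsilon/4$ imply
\begin{equation}
V_t\ge\OPT-2\mu\Gamma\ge V_0-3\mu\Gamma\qquad(0\le t\le T).
\label{eq:range}
\end{equation}
The argument rests on three claims, which we prove in the next two subsections:
\begin{align}
V_{t+1}&\le V_t+\mu\Big(\frac{3|\cM_t|}\Lambda-\frac{|\cR_t|}6\Big)&&\text{for }0\le t<T;\label{eq:progress}\\
s_e(\bm y^T)&\ge0&&\text{for every pair $e$ sharing no node with }\cM_T;\label{eq:feasible}\\
\sum\nolimits_{t=0}^T|\cU_t|&=\Ot(n).\label{eq:scans}
\end{align}

\paragraph{Accuracy.}
We show that either stopping condition leads to
\begin{equation}
V_T\le\OPT+(1-\eta)\mu\Gamma.
\label{eq:contract}
\end{equation}

Suppose first that $I_T\ge I_{\max}$. The total entropy of the $J+1$ averaging matrices starts at zero and never exceeds $(J+1)N\log N\le I_T/32$. Arcs inserted in the same round act on disjoint rows. By \eqref{eq:level} and Lemma~\ref{lem:entropy}, each insertion therefore adds at least $1/16$ to the total entropy, and each retirement removes at most $L$. It follows that $\sum_{t<T}|\cR_t|\ge I_T/(32L)$. Summing \eqref{eq:progress} gives
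\[
V_T\le V_0+\mu I_T\Big(\frac1{400L}-\frac1{192L}\Big)\le V_0-\frac{\mu I_{\max}}{400L}=V_0-\eta\mu\Gamma,
\]
which implies \eqref{eq:contract}.

Suppose instead that $|\cM_T|\le\varepsilon n/128$. Define $\overline{\bm y}$ from $\bm y^T$ by replacing $y_v^T$ with $\min\{y_v^T,-2\}$ at each endpoint of $\cM_T$. Since all potentials are at most $2$, claim~\eqref{eq:feasible} shows that every pair has non-negative slack under $\overline{\bm y}$. Weak duality for the transport problem then yields
\[
\langle\bm b,\bm y^T\rangle\le\langle\bm b,\overline{\bm y}\rangle+8|\cM_T|/n\le\OPT+\varepsilon/16\le\OPT+\mu\Gamma/4.
\]
The proof of Lemma~\ref{lem:bounds} gives $\psi_{k_f^T}(z_f^T)\le k_f^TL$, and the total weight is at most $I_T+\kappa m\le5I_{\max}$. By \eqref{eq:dual},
\[
V_T\le\OPT+\mu\Gamma/4+5\mu LI_{\max}=\OPT+\mu\Gamma/2,
\]
so \eqref{eq:contract} holds again.

Lowering $\mu$ and the weights can only decrease the model, because $\phi\ge0$. Thus \eqref{eq:contract} implies \eqref{eq:invariant} for the next epoch. In the last epoch, it gives $G_T(\widehat{\bm x})\le\OPT+\varepsilon/4+\zeta\le\OPT+\varepsilon/2$. Lemma~\ref{lem:round} now returns an $\varepsilon$-accurate plan with $\Ot(n)$ nonzero entries.

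\paragraph{Time and memory.}
The memory bound follows from \eqref{eq:size} and Lemmas~\ref{lem:tests} and~\ref{lem:solve}. Scanning one node takes $O(n)$ reads and $\Ot(n)$ time. By \eqref{eq:rounds} and \eqref{eq:scans}, all the work outside line~\ref{line:solve} costs $\Ot(n^2)$ per epoch. There are $\Ot(1)$ epochs.

To apply Lemma~\ref{lem:solve}, we bound the starting values. Round $0$ starts at a value of at most $\OPT+\mu\Gamma+\zeta$. Let $\widehat{\bm y}=(\bm b-\bm B\widehat{\bm x})/\lambda$ be computed from the output of line~\ref{line:solve} in round $t$. Retiring arcs does not increase the value at $\widehat{\bm x}$. Inserting $\cM_t$ with flows $\alpha_0$ increases it by
\[
\sum_{e\in\cM_t}\Big\{\alpha_0s_e(\widehat{\bm y})+\frac{\alpha_0^2}\lambda+\mu\phi\big(\alpha_0/\alpha_{\ell_t(e)}\big)\Big\}\le\mu(2+L\log2)|\cM_t|\le\mu L|\cM_t|.
\]
Here we used $\alpha_0=(8/n)2^{-L}$ and the fact that $\widehat{\bm y}$ has moderate entries, by \eqref{eq:bregman} below. Hence $V_{t+1}+g_{t+1}\le V_t+\zeta+\mu L|\cM_t|$. Summing and using \eqref{eq:range}, we obtain
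\[
V_t+g_t\le\OPT+2\mu\Gamma\le2\Gamma\qquad\text{and}\qquad\sum\nolimits_{t=0}^Tg_t\le4\mu\Gamma.
\]
By Lemma~\ref{lem:solve} and \eqref{eq:rounds}, the solves of one epoch take $\Ot\big(\frac n\varepsilon\min\{n,\frac1\varepsilon\}\big)$ time in variant (a), and $\Ot(n(T+\Gamma))=\Ot(n^2)$ time in variant (b). This proves the theorem, given the three claims.

\subsection{Proof of Claim~\eqref{eq:progress}}

\subsubsection{Step 1: comparing the values of two models}

We first show that, for all $t'<t$,
\begin{equation}
\frac{V_t-V_{t'}}\mu\le-\frac{E_{t',t}}{64}-\frac{|\cR_{t'}|}6+\sum_{f\in\cA_t\setminus\cA_{t'}}\psi_{k_f^t}(z_f^t).
\label{eq:master}
\end{equation}
Apply \eqref{eq:tangent} in round $t'$ with $\bm y=\bm y^t$, and subtract it from \eqref{eq:dual}. The new arcs give the last sum in \eqref{eq:master}. Each old arc $f\in\cA_{t'}$ contributes
\[
\delta_f\coloneqq\psi_{k_f^t}(z_f^t)-z_f^t\xi-k_f^{t'}\phi(\xi),\qquad\text{where }\xi=\xi_f^{t'}.
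\]
There are three cases.
\begin{itemize}
\item If $k_f^{t'}=\kappa$, then $k_f^t=\kappa$, and $\delta_f\le0$ by \eqref{eq:psi}.
\item If $f\in\cR_{t'}$, then $k_f^{t'}=1$, $k_f^t=\kappa$ and $\xi\notin[1/2,2]$. Thus $\phi(\xi)\ge\phi(1/2)>0.19$, and \eqref{eq:psi} gives $\delta_f\le-(1-\kappa)\phi(\xi)\le-1/6$.
\item If $f\in\cL_{t'}$, then $k_f^{t'}=1$ and $\xi\ge1/4$. Also $\xi(1+z_f^{t'})=1$ by \eqref{eq:kkt}. Using $\psi_{k_f^t}\le\psi_1$, we get
\[
\delta_f\le-\phi\big(\xi(1+z_f^t)\big)=-\phi\big(1+\xi(z_f^t-z_f^{t'})\big)\le-\tfrac1{64}\chi\big(z_f^t-z_f^{t'}\big).
\]
The last step uses $\phi(1+d)\ge\frac{d^2}{2(1+|d|)}\ge\frac14\chi(d)$ for $d>-1$.
\end{itemize}
Adding these contributions proves \eqref{eq:master}.

\subsubsection{Step 2: controlling the movement of the new arcs}

Let $\cM'$ be the set of $e\in\cM_t$ with $\ell_t(e)\ge K$. For $e=(u,v)\in\cM'$, put
\[
d_e\coloneqq\frac{\alpha_{\ell_t(e)}}\mu\big|s_e(\bm y^{t+1})-s_e(\bm y^t)\big|.
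\]
Consider the $K$ layers $\ell$ with $\ell_t(e)-K\le\ell<\ell_t(e)$. Each has $\alpha_\ell\ge\alpha_{\ell_t(e)}/2$, and $\|\bm q_{\ell,u}^t-\bm q_{\ell,v}^t\|_1\le1$ by \eqref{eq:level}. So \eqref{eq:osc-pair} gives $d_e\le16\max\{\omega_{\ell,u}^{t,t+1},\omega_{\ell,v}^{t,t+1}\}$, and hence
\[
\chi(d_e)\le2^8\big(\chi(\omega_{\ell,u}^{t,t+1})+\chi(\omega_{\ell,v}^{t,t+1})\big).
\]
Sum this over the $K$ layers and over $e\in\cM'$. Because $\cM'$ is a matching, no combination of a layer and a node occurs twice. By \eqref{eq:osc-sum},
\begin{equation}
\sum_{e\in\cM'}\chi(d_e)\le\frac{2^{12}}KE_{t,t+1}=\frac{E_{t,t+1}}{64\Lambda}.
\label{eq:held}
\end{equation}

\subsubsection{Step 3: combining the estimates}

Identify each $e\in\cM_t$ with its new copy. If $e\notin\cM'$, then $z_e^{t+1}\le1/\Lambda$ by Lemma~\ref{lem:bounds}. If $e\in\cM'$, then $z_e^{t+1}\le2/\Lambda+d_e$, because $e$ is exposed in round $t$. Every $d\ge0$ satisfies $d\le1/\Lambda+\Lambda\chi(d)$. Together with $\psi_1(z)\le z$ and \eqref{eq:held}, this gives
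\[
\sum_{e\in\cM_t}\psi_1(z_e^{t+1})\le\frac{3|\cM_t|}\Lambda+\Lambda\sum_{e\in\cM'}\chi(d_e)\le\frac{3|\cM_t|}\Lambda+\frac{E_{t,t+1}}{64}.
\]
Substitute this into \eqref{eq:master} for the rounds $t$ and $t+1$. The movement terms cancel, and \eqref{eq:progress} follows.

\subsection{Proof of Claims~\eqref{eq:feasible} and~\eqref{eq:scans}}

Since $T<2^L$, the windows inside $[0,T]$ have at most $L$ different lengths.

\subsubsection{Step 1: pairs that are not rescanned stay feasible}

Let $e=(u,v)$ share no node with $\cM_T$. Let $t_0$ be the last round in which $u$ or $v$ was scanned; it exists because $\cU_0=\cV$. Suppose that $e$ was exposed in round $t_0$. By maximality, one of its endpoints was matched in $\cM_{t_0}$. This forces $t_0<T$ and puts that endpoint in $\cU_{t_0+1}$, contradicting the choice of $t_0$.

So $e$ was safe in round $t_0$, and Lemma~\ref{lem:bounds} implies $\ell_{t_0}(e)>K$. The layer $\ell\coloneqq\ell_{t_0}(e)-1$ then satisfies
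\[
\big\|\bm q_{\ell,u}^{t_0}-\bm q_{\ell,v}^{t_0}\big\|_1\le1\qquad\text{and}\qquad\frac{\alpha_\ell}\mu s_e(\bm y^{t_0})>\frac1{2\Lambda}.
\]
Split $[t_0,T]$ into at most $2L$ consecutive windows. None of them flags $u$ or $v$, so both quantities in \eqref{eq:flag} are at most $2\theta$ for these two nodes in each window. At the left endpoint of every window, the rows of $u$ and $v$ in layer $\ell$ are therefore within $1+8L\theta\le3/2$ of each other. By \eqref{eq:osc-pair}, the quantity $\alpha_\ell s_e/\mu$ changes by at most $16\theta$ across each window. The total change is at most $32L\theta=1/(2\Lambda)$, which proves \eqref{eq:feasible}.

\subsubsection{Step 2: counting the flags}

Fix one window length, and consider the consecutive windows of that length in $[0,T]$.

The lists undergo at most $2I_T\le4I_{\max}$ insertions and deletions in the epoch. By Lemma~\ref{lem:entropy}, the first quantity in \eqref{eq:flag} sums to at most $8I_{\max}$ over all these windows, layers and nodes. The first test thus raises at most $8I_{\max}/\theta$ flags.

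By \eqref{eq:osc-sum}, the second test raises at most $16E_{t',t}/\theta^2$ flags in the window $[t',t]$. Inequality \eqref{eq:master} and Lemma~\ref{lem:bounds} give
\[
E_{t',t}\le64\Big(\frac{V_{t'}-V_t}\mu+L(I_t-I_{t'})\Big).
\]
The right-hand side telescopes. By \eqref{eq:range}, its sum over the windows is at most $64(3\Gamma+2LI_{\max})\le2^8\Gamma$.

We now add over all lengths, and include $\cU_0$ and the endpoints of the matchings:
\[
\sum_{t=0}^T|\cU_t|\le N+4I_{\max}+L\Big(\frac{8I_{\max}}\theta+\frac{2^{12}\Gamma}{\theta^2}\Big)=\Ot(n).
\]
This is \eqref{eq:scans}, and the proof of Theorem~\ref{thm:main} is complete.

\section{Discussion}
\label{sec:discussion}

With nearly linear memory, an accurate transport plan can be found after reading each cost entry only polylogarithmically many times on average. Any polynomial dependence on $1/\varepsilon$ is confined to sparse subproblems, and Newton's method removes it there.

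Several questions remain. Our first-order variant restarts its inner solver in each of up to $\Ot(1/\varepsilon)$ rounds. If momentum could be carried across rounds, the runtime might drop to $\Ot(n^2+n/\varepsilon)$. It would also be useful to remove the randomization and to find parameters suited to practice. Finally, our scans are few but highly adaptive, so the result does not reduce the number of passes in the streaming model.

\appendix

\section{Converting a flow to a transportation plan}
\label{app:round}

We prove Lemma~\ref{lem:round}. Let $\widehat{\bm P}$ collect the flows on the non-dummy arcs, and let $\bm p\in\mathbb R^{\cV}$ be its vector of row and column sums. Scale down every row whose sum exceeds its target $b_v$ so that it meets the target, and then do the same for the columns. This does not increase the cost, and it removes mass at most $\sum_{v}(p_v-b_v)_+$. The mass still to be transported is at most
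\[
\sum_{v\in\cV_{\mathsf r}}(b_v-p_v)+\sum_{v\in\cV}(p_v-b_v)_+\le\|\bm b-\bm p\|_1.
\]
To transport it, repeatedly take a deficient row and a deficient column, and send the smaller of their deficits. This adds at most $N$ entries and costs at most one per unit of mass. Finally,
\[
\|\bm b-\bm p\|_1\le\sum_{f\text{ dummy}}x_f+\|\bm b-\bm B\bm x\|_1\le\sum_{f\text{ dummy}}x_f+\frac1{2\lambda}\|\bm b-\bm B\bm x\|_2^2+\frac{\lambda N}2.
\]
Since $\lambda N\le\varepsilon$ and $\phi\ge0$, the resulting plan costs at most $G(\bm x)+\varepsilon/2$.

\section{Proof of Lemmas~\ref{lem:entropy} and~\ref{lem:osc}}
\label{app:averaging}

\paragraph{Proof of Lemma~\ref{lem:entropy}.}
Appending $(u,v)$ replaces the rows $\bm q_u$ and $\bm q_v$ by their average $\overline{\bm q}$. The entropy increases by $\mathsf{KL}(\bm q_u\|\overline{\bm q})+\mathsf{KL}(\bm q_v\|\overline{\bm q})$. By Pinsker's inequality, this is at least $\frac14\|\bm q_u-\bm q_v\|_1^2$.

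If two lists differ in one arc $f$, their matrices differ by $\pm\bm Q'(\bm\Pi_f-\bm I)\bm Q''$, where $\bm Q'$ and $\bm Q''$ are doubly stochastic. The entrywise $\ell_1$ norm of this product is at most $\|\bm\Pi_f-\bm I\|_1=2$.

On $[0,1]$, the function $-x\log x$ is subadditive and has derivative at least $-1$. Changing its argument by $d$ in absolute value therefore changes it by at most
\[
d+d\log(1/d)\le d+2d\log N+N^{-2}.
\]
Summing over the $N^2$ entries bounds the change in entropy by $4\log N+3\le L$.

\paragraph{Proof of Lemma~\ref{lem:osc}.}
Write the list as $f_i=(u_i,v_i)$ for $1\le i\le p$. We first show that every $\bm g\in\mathbb C^{\cV}$ satisfies
\begin{equation}
\sum_{v,j}Q_{v,j}|g_v-g_j|^2\le2\sum_{i=1}^p|g_{u_i}-g_{v_i}|^2.
\label{eq:quadratic}
\end{equation}
Let $\bm g^0=\bm g$, $\bm g^i=\bm\Pi_{f_i}\bm g^{i-1}$ and $\bm d^i=\bm g^{i-1}-\bm g^i$. Since $\bm Q$ is doubly stochastic, the left side of \eqref{eq:quadratic} equals $2D$, where $D\coloneqq\operatorname{Re}\langle\bm g,\bm g-\bm g^p\rangle$. Each $\bm\Pi_{f_i}$ is an orthogonal projection, so
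\[
\sum_i\|\bm d^i\|_2^2=\|\bm g\|_2^2-\|\bm g^p\|_2^2=2D-\|\bm g-\bm g^p\|_2^2\le2D.
\]
The vector $\bm d^i$ lies in the range of $\bm I-\bm\Pi_{f_i}$. The Cauchy--Schwarz inequality therefore gives
\[
D=\sum_i\operatorname{Re}\big\langle(\bm I-\bm\Pi_{f_i})\bm g,\bm d^i\big\rangle\le\Big(\frac12\sum_i|g_{u_i}-g_{v_i}|^2\Big)^{1/2}\sqrt{2D},
\]
which proves \eqref{eq:quadratic}.

Next, define
\[
\rho(z)\coloneqq\int_0^1\frac{1-\cos(\tau z)}{\tau^2}\,\mathrm d\tau=|z|\int_0^{|z|}\frac{1-\cos x}{x^2}\,\mathrm dx.
\]
The last integrand lies in $[11/24,1/2]$ on $(0,1]$, and its integral over $(0,\infty)$ is $\pi/2$. Hence $\frac25\chi\le\rho\le\frac85\chi$. Apply \eqref{eq:quadratic} to $g_v=\exp(\mathrm i\tau h_v)$, divide by $2\tau^2$, and integrate over $\tau\in(0,1]$. This gives $\sum_{v,j}Q_{v,j}\rho(h_v-h_j)\le2\sum_i\rho(h_{u_i}-h_{v_i})$, and thus
\[
\sum_{v,j}Q_{v,j}\,\chi(h_v-h_j)\le8\sum_i\chi(h_{u_i}-h_{v_i}).
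\]
The function equal to $z^2$ for $|z|\le1$ and to $2|z|-1$ otherwise is convex and lies between $\chi$ and $2\chi$. By Jensen's inequality, $\chi(\osc_v)\le2\sum_jQ_{v,j}\chi(h_v-h_j)$. The first assertion follows.

For the second assertion, the numbers $\min\{Q_{u,j},Q_{v,j}\}$ sum to $1-\frac12\|\bm q_u-\bm q_v\|_1\ge\frac14$. Multiply $|h_u-h_v|\le|h_u-h_j|+|h_v-h_j|$ by these numbers and sum over $j$.

\section{Proof of Lemmas~\ref{lem:tests} and~\ref{lem:solve}}
\label{app:subroutines}

\paragraph{Proof of Lemma~\ref{lem:tests}.}
Let $\widehat{\bm x}$ be the output of line~\ref{line:solve}, and let $\widehat{\bm y}^t=(\bm b-\bm B\widehat{\bm x})/\lambda$. Expanding $G_t$ around its minimizer gives
\begin{equation}
\zeta\ge G_t(\widehat{\bm x})-V_t=\frac\lambda2\|\widehat{\bm y}^t-\bm y^t\|_2^2+\mu\sum_fk_f^t\,\phi(\widehat x_f/x_f^t).
\label{eq:bregman}
\end{equation}
So $\|\widehat{\bm y}^t-\bm y^t\|_\infty\le e^{-L}$ and $\widehat x_f/x_f^t\in[0.95,1.05]$. Using computed potentials in place of exact ones changes $\alpha_\ell s_e/\mu$ and $\omega_{\ell,v}^{t',t}$ by at most $4\alpha_Je^{-L}/\mu\le\theta/10$. For each $p<L$, we store the lists and the computed potential from the latest round divisible by $2^p$. This provides the data for every window in $\Ot(n)$ memory.

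It remains to estimate the $\ell_1$ norms. Let $\bm g$ have independent standard Cauchy entries. For a fixed vector $\bm d$, the product $\langle\bm d,\bm g\rangle$ is distributed as $\|\bm d\|_1$ times a standard Cauchy variable. By a Chernoff bound, the median of $O(L)$ independent copies of $|\langle\bm d,\bm g\rangle|$ lies in $[0.9,1.1]\cdot\|\bm d\|_1$ with probability at least $1-e^{-2L}$ \citep{indyk2006}. The products needed for \eqref{eq:level} and \eqref{eq:flag} are
\[
(\bm Q_\ell^t\bm g)_u-(\bm Q_\ell^t\bm g)_v,\qquad(\bm Q_\ell^t\bm g)_v-(\bm Q_\ell^{t'}\bm g)_v,\qquad h_v(\bm Q_\ell^{t'}\bm g)_v-\big(\bm Q_\ell^{t'}(\bm h\odot\bm g)\big)_v,
\]
where $\bm h$ is the computed version of $\bm h^{t',t}$ and $\odot$ is the entrywise product. All these matrix-vector products take $\Ot(n)$ time per round. We draw fresh vectors $\bm g$ after step 1), when every vector $\bm d$ that the round might test is already fixed.

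Each test $X\succ\gamma$ has $\gamma\ge\theta$. We have thus estimated $X$ up to an additive error $\gamma/10$ followed by a relative error $1/10$. Comparing the estimate with $3\gamma/2$ satisfies \eqref{eq:tolerant}.

\paragraph{Proof of Lemma~\ref{lem:solve}(a).}
We use the following result of \citet[Theorem~1 and Algorithm~2 of the arXiv version]{lin2015}. Let $F=F_0+\sum_{i=1}^d\Psi_i(x_i)$, where each $\Psi_i$ is closed, proper and convex. Suppose that $F_0$ is $\sigma$-strongly convex and that each partial derivative of $F_0$ is $\beta$-Lipschitz in its own coordinate. Then $j$ accelerated proximal coordinate steps reduce the expected optimality gap to at most $2(1-\sqrt{\sigma/\beta}/d)^j$ times its initial value.

By Lemma~\ref{lem:bounds}, we may restrict $G_t$ to $0<x_f\le8/n$. The warm starts of this variant lie in that domain. Take $\sigma=\mu\kappa n^2/64$ and
\[
\Psi_f(x)=\mu k_f^t\phi(x/a_f)-\sigma x^2/2\qquad\text{on }(0,8/n],
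\]
with $\Psi_f=+\infty$ elsewhere. This function is closed and convex, and its proximal step amounts to solving a quadratic equation. The remaining part $F_0$ of $G_t$ is a $\sigma$-strongly convex quadratic with $\beta=\sigma+2/\lambda$. Since $\mu\ge\varepsilon/(4\Gamma)$, we have $\beta/\sigma=\Ot(1/\varepsilon^2)$. So $\Ot(n/\varepsilon)$ steps reduce the expected gap below $\zeta e^{-2L}$, and Markov's inequality bounds the failure probability.

Each step applies a fixed invertible $2\times2$ linear map to a pair of iterates and then changes one coordinate of each. As in \citet[Section~4]{lin2015}, we store the iterates as linear combinations of two vectors that change in one coordinate per step. We also maintain the products of these two vectors with $\bm B$. Each column of $\bm B$ has at most two nonzero entries, so a step takes $O(1)$ time.

\paragraph{Proof of Lemma~\ref{lem:solve}(b).}
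The function $\Phi=G_t/(\mu\kappa)$ is a convex quadratic plus terms $-\log x_f$ with coefficients at least one. It is therefore standard self-concordant. Let $\|\cdot\|_{\bm x}$ be its Hessian norm, $\bm\Delta^\star$ the Newton direction, and $\nu=\|\bm\Delta^\star\|_{\bm x}$. We use two standard facts \citep[Section~4.1]{nesterov2004}:
\begin{itemize}
\item if $\|\bm d\|_{\bm x}\le1/2$, then $\bm x+\bm d>\bm0$ and $\Phi(\bm x+\bm d)\le\Phi(\bm x)+\langle\nabla\Phi(\bm x),\bm d\rangle+\|\bm d\|_{\bm x}^2$;
\item if $\nu\le1/2$, then $\Phi(\bm x)-\min\Phi\le\nu^2$.
\end{itemize}
Suppose that we can compute $\bm\Delta$ with $\|\bm\Delta-\bm\Delta^\star\|_{\bm x}\le\nu/10$. If $\|\bm\Delta\|_{\bm x}^2\le\zeta$, we stop, and the second fact gives the required accuracy. Otherwise we move by $\tau\bm\Delta$, where $\tau=1/(4+4\|\bm\Delta\|_{\bm x})$. By the first fact, $\Phi$ decreases by at least
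\[
0.9\tau\nu^2-1.21\tau^2\nu^2\ge\min\{1,\nu^2\}/17.
\]
A step with $\nu>1/2$ thus gains at least $1/68$. A step with $\nu\le1/2$ starts from a gap of at most $1/4$ and multiplies it by at most $16/17$. Every step gains $\Omega(\zeta)$. Hence the method stops within $O(g_t/(\mu\kappa)+L)$ steps.

It remains to compute $\bm\Delta$ in $\Ot(n)$ time. Let $\bm S=\mathsf{diag}\big(x_f(\kappa/k_f^t)^{1/2}\big)$, $\bm C=\bm B\bm S/\sqrt{\lambda\mu\kappa}$ and $\bm d=-\bm S\nabla\Phi(\bm x)$. Then $\bm S\nabla^2\Phi(\bm x)\bm S=\bm I+\bm C^\top\bm C$, so
\[
\bm\Delta^\star=\bm S(\bm d-\bm C^\top\bm p^\star),\qquad\text{where }\bm p^\star=\bm M^{-1}\bm C\bm d\text{ and }\bm M=\bm I+\bm C\bm C^\top.
\]
The matrix $\bm M$ is symmetric and diagonally dominant, with $O(m)$ nonzero entries. For such a system, \citet{spielman2014} compute $\bm p$ with $\|\bm p-\bm p^\star\|_{\bm M}\le\delta\|\bm p^\star\|_{\bm M}$ in expected time $m\log^{O(1)}(m)\log(1/\delta)$. Set $\bm\Delta=\bm S(\bm d-\bm C^\top\bm p)$, and let $\varrho=1+\|\bm C\|_{\mathrm{op}}^2$. Since $\|\bm p^\star\|_{\bm M}\le\|\bm d\|_2\le\sqrt\varrho\,\nu$, we obtain
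\[
\|\bm\Delta-\bm\Delta^\star\|_{\bm x}\le\sqrt\varrho\,\|\bm C^\top(\bm p-\bm p^\star)\|_2\le\sqrt\varrho\,\|\bm p-\bm p^\star\|_{\bm M}\le\delta\varrho\nu.
\]
All iterates satisfy $G_t(\bm x)\le2\Gamma$. The quadratic term in \eqref{eq:model} then makes every $x_f$ moderate, so $\varrho$ is moderate and $\delta=e^{-2L}$ suffices.

Finally, we run $O(L)$ independent copies of the linear solver, cut each off at a constant multiple of its expected time, and keep the output that minimizes $\frac12\bm p^\top\bm M\bm p-\bm p^\top\bm C\bm d$. Each Newton step then takes $\Ot(n)$ time and memory, and fails with probability at most $e^{-3L}$. A union bound over the steps completes the proof.

\end{document}
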